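\documentclass{article}
\usepackage[top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Optimal languages from trial-based imitation\\ on symmetric and high-degree networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study common-interest signaling games, with arbitrary priors, rewards and channel noise, played on a finite connected network. An agent samples the languages of two neighbors, tries them in conversation, and keeps the one that works better. With small probability she mutates to a uniformly random language. Fix the number of languages, and suppose that the network is large and vertex-transitive, or that its minimum degree is large compared with the logarithm of its maximum degree. We prove that in the rare-mutation limit the population spends nearly all of its time speaking an optimal language. When the optimal language is unique, as it is generically, this limit is not needed: each agent speaks it nearly all of the time whenever the mutation probability is below a threshold that depends on the maximum degree, but on neither the population size nor the payoffs. The proof rests on a differential inequality showing that selection outweighs the bias of mutation toward inefficient languages. On a star the conclusion fails. Finally, if agents hear by maximum likelihood and rare mutations change one word at a time, then populations on regular networks of sufficiently high degree evolve codes that achieve the Shannon capacity of any discrete memoryless channel.
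\end{abstract}

\section{Introduction}

A way of speaking is useful only if others understand it. A better language is therefore often at a disadvantage when it is new, and it is not clear why evolution should produce good languages. Signaling games \cite{Lewis} make this question precise. In an infinite population, the replicator dynamics can converge to inefficient states from a set of initial conditions of positive measure \cite{Huttegger,Paw08}. The effect of mutation on these states has been analyzed for two and for three signals \cite{HH08,HH15}.

Finite populations do better. Pawlowitsch \cite{Paw07} showed that weak selection in the Moran process favors efficient languages. Fox, Touri and Shamma \cite{FTS} used stochastic stability to derive efficiency when agents imitate the fittest members of the society. They attributed this outcome to the potential structure of the game, and they asked what happens on graphs that are not fully connected.

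Their analysis has two further restrictions. First, the channel is noiseless and the objects are equally important. An inefficient language can then be improved by a mutant who loses nothing by being alone, which is no longer true under noise. Second, the mutation probability $\epsilon$ tends to zero while the population size $N$ stays fixed. In a large society one expects $N\epsilon\gg1$, so that many mutants are present at all times and most of them are inefficient.

In this paper we address all three points for a simple imitation rule. The rule is related to the localized competition dynamics of \cite{FTS}, but it is not the same: an agent compares two sampled languages by the outcomes of individual conversations, and not by their average fitness. Our main result, Theorem~\ref{thm:main}, covers every common-interest signaling game on two classes of connected networks. These are the large vertex-transitive networks, and the networks whose minimum degree is a large multiple of the logarithm of their maximum degree. With rare uniform mutations, the long-run language is optimal with probability close to one. If the optimal language is unique, each agent speaks it with probability close to one \emph{at a fixed mutation probability that, for a given maximum degree, does not depend on $N$}. The bounds do not depend on the payoffs, and in particular not on the gap between the best language and the second best.

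The closest earlier results concern coordination games. Robson and Vega-Redondo \cite{RVR} discovered that imitation of realized payoffs selects efficient outcomes in a randomly matched population. On networks, Al\'os-Ferrer and Weidenholzer \cite{AW} and Khan \cite{Khan} gave conditions under which imitation selects the efficient convention of a two-strategy game. These results let $\epsilon\to0$ at fixed $N$. Non-vanishing noise has been explored by simulation \cite{ABF}. Allen et al.\ \cite{Allen} treat arbitrary graphs, but under weak selection. Logit dynamics \cite{Blume} favor maximizers of the potential on any graph, but they require agents to evaluate every language, including those that nobody speaks. We know of no earlier efficiency theorem for imitation that covers many strategies, strong selection and $N\epsilon\gg 1$ on a comparable class of networks.

Our proof uses neither resistance trees nor a formula for the stationary distribution. The symmetry of the payoffs lets us compare the process with a monotone two-type system, however many languages are present. We then exchange the selective advantage of the optimal language for a change in the direction of mutation. This step adapts the method of differential inequalities of Aizenman and Grimmett \cite{AG}. The main difficulty is to make the rate of exchange arbitrarily favorable, uniformly in $N$ and in time.

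Section~2 defines the game. Section~3 introduces the dynamics and proves the main theorem. Section~4 treats single-word mutations and channel capacity, and Section~5 concludes. Two standard tools are proved in an appendix.

\section{Signaling Games}

\subsection{Setup}

There are $m\ge2$ objects, $n\ge2$ symbols that can be sent, and $n'$ symbols that can be heard. Object $i$ occurs with probability $\rho_i$, and symbol $j$ is heard as $k$ with probability $W_{jk}$. If object $i$ is sent as $j$ and interpreted as object $l$, both players receive the reward $g(i,j,l)\in\mathbb{R}$.

A \emph{language} is a pair $a=(P_a,Q_a)$ of binary row-stochastic matrices, of sizes $m\times n$ and $n'\times m$, that describe speaking and hearing. Let $\cL$ be the set of languages and let $K=|\cL|$. A speaker using $P$ and a hearer using $Q$ earn
\[
U(P,Q)=\sum_{i,j,k,l}\rho_iP_{ij}W_{jk}Q_{kl}\,g(i,j,l).
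\]
In a \emph{conversation} each player takes both roles, so the payoff of $a$ with $b$ is
\[
u(a,b)=\tfrac12\big(U(P_a,Q_b)+U(P_b,Q_a)\big).
\]
Let $U^*=\max U$. A language is \emph{optimal} if $u(a,a)=U^*$, and $\cO$ denotes the set of optimal languages. Up to scale, the game of \cite{FTS} is the case in which $\rho$ is uniform, $W$ is the identity, and $g(i,j,l)=\mathbf 1\{i=l\}$.

\begin{proposition}\label{prop:game}
For all languages $a,b$ we have $u(a,b)=u(b,a)\le U^*$. If $\cO=\{o\}$, then $u(a,b)=U^*$ only for $a=b=o$. The optimal language is unique for almost every $(\rho,W,g)$.
\end{proposition}
\begin{proof}
The first assertion is immediate. If $u(a,b)=U^*$, then $(P_a,Q_b)$ and $(P_b,Q_a)$ are both optimal, which gives the second. For $a\ne b$, the difference $u(a,a)-u(b,b)$ is a polynomial in $(\rho,W,g)$ that does not vanish identically on the parameter set. Its zero set is therefore null.
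\end{proof}

\subsection{The atomic signaling game on a network}

The agents are the $N\ge2$ vertices of a connected undirected graph $G$. The neighborhood $\N_v$ consists of $v$ and the vertices adjacent to it, and we call all of its members \emph{neighbors} of $v$. With natural logarithms, put
\[
d=\min_v|\N_v|,\qquad \Delta=\max_v|\N_v|,\qquad \kappa=\frac1{48\log\Delta}.
\]
Note that $d\ge 2$ and that a ball of radius $r$ has at most $\Delta^r$ vertices. For a set $X$ of agents, let $z_v(X)=|X\cap\N_v|/|\N_v|$. The graph is \emph{vertex-transitive} if any vertex can be mapped to any other by an automorphism. Cycles, tori, hypercubes, complete graphs and all Cayley graphs are examples.

A state assigns a language $L_v$ to each agent $v$. It is \emph{homogeneous} if all agents speak the same language.

\section{Evolutionary Dynamics}

\subsection{The model}

At each stage all agents revise, independently given the current state. With probability $\epsilon$, agent $v$ mutates to a uniformly random language. Otherwise she proceeds as follows, drawing all samples uniformly and independently from $\N_v$.
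\begin{itemize}
\item She samples two neighbors. Their languages $a$ and $b$ are her \emph{candidates}.
\item She samples one conversation partner for each candidate. If the partners speak $a'$ and $b'$, the candidates earn $u(a,a')$ and $u(b,b')$.
\item She adopts the candidate that earned more. After a tie, she tries the same candidates with new partners. If no partners can break the tie, she tosses a coin.
\end{itemize}
We call this \emph{trial-based imitation}. It uses only the order of two payoffs. Choosing between strategies by trying each once is an idea of Osborne and Rubinstein \cite{OR}. Here only languages spoken nearby are tried, so that new languages enter by mutation alone.

For $\epsilon>0$ all transition probabilities are positive, and there is a unique stationary distribution $\mu_\epsilon$. As $\epsilon\to0$ it converges to a distribution $\mu_0$ on the homogeneous states (Proposition~\ref{prop:rare} in the appendix). We regard $\mu_0$ as a distribution on $\cL$.

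\subsection{Long-run states}

\begin{theorem}\label{thm:main}
For every $K$ and $\eta\in(0,1)$ there is a constant $C=C(K,\eta)$ with the following property. Let $G$ be a connected graph that either is vertex-transitive with $N\ge C$, or satisfies $d\ge C\log\Delta$. Then for trial-based imitation on $G$, in any signaling game with $K$ languages:
\begin{enumerate}
\item[(a)] $\mu_0(\cO)\ge1-\eta$.
\item[(b)] If there is a unique optimal language $o$, then
\[
\mu_\epsilon(L_v=o)\ge1-\eta\qquad\text{for every agent $v$ and every }0<\epsilon\le\epsilon_0,
\]
where $\epsilon_0>0$ depends only on $K$, $\eta$ and $\Delta$.
\end{enumerate}
\end{theorem}

We will deduce this from two bounds that hold on every connected graph, Theorems~\ref{thm:rare} and~\ref{thm:fixed}. We begin by eliminating the game. For $z\in[0,1]$ and $\lambda\in[-1,1]$ define
\begin{equation}\label{eq:f}
f_\lambda(z)=3z^2-2z^3+\tfrac12z^2(1-z)^2(2z-1+\lambda).
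\end{equation}
These functions satisfy $1-f_\lambda(1-z)=f_{-\lambda}(z)$.

\begin{claim}\label{claim:adv}
Suppose that a fraction $x$ of $\N_v$ speaks $o$, and that one of the following holds:
\begin{enumerate}
\item[(i)] $u(o,o)>u(a,b)$ for every pair $(a,b)\ne(o,o)$ of languages spoken in $\N_v$;
\item[(ii)] only one other language $b$ is spoken in $\N_v$, with $u(o,o)\ge u(o,b)$ and $u(o,o)>u(b,b)$.
\end{enumerate}
If $v$ does not mutate, then she adopts $o$ with probability at least $f_1(x)$.
\end{claim}
\begin{proof}
We may assume $0<x<1$. Put $y=1-x$. Both candidates are $o$ with probability $x^2$, and exactly one is with probability $2xy$. Since
\[
f_1(x)=x^2+2xy\,\big(x+\tfrac12x^2y\big),
\]
it suffices to show that in the second case $o$ wins with probability at least $x+\frac12x^2y$.

Assume (i), and let $c\neq o$ be the other candidate. With probability $x$ the first partner of $o$ speaks $o$, and $o$ wins. With probability $xy$ the first partner of $o$ speaks some $c'\ne o$ while that of $c$ speaks $o$. On this event the payoffs are $u(o,c')$ and $u(c,o)=u(o,c)$, where $c$ and $c'$ are independent and identically distributed. Thus $o$ wins or ties with conditional probability at least $\frac12$. After a tie it wins the next round with probability at least $x$. This gives the required bound.

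Case (ii) reduces to case (i) unless $u(o,b)=u(o,o)$. In that event $o$ never loses a round, and it wins as soon as $b$ is tried on a speaker of $b$.
\end{proof}

This suggests a comparison process. In the \emph{$\lambda$-process}, a set $X_t$ of vertices is \emph{occupied} at time $t$, and each vertex $v$ is independently occupied at time $t+1$ with probability $f_\lambda(z_v(X_t))$. We have
\begin{equation}\label{eq:bounds}
z^2\le f_\lambda(z)\le3z^2,\qquad (1-z)^2\le1-f_\lambda(z)\le3(1-z)^2,\qquad f_\lambda'(z)\ge4z(1-z).
\end{equation}
Indeed, $f_{-1}(z)=z^2\big(1+2(1-z)-(1-z)^3\big)$, $f_1(z)=z^2\big(3-2z+z(1-z)^2\big)$ and $f_1'(z)=z(1-z)(6+3z-5z^2)$. The remaining cases follow by reflection and by linearity in $\lambda$.

It is convenient to give each \emph{site} $(v,t)$ an independent \emph{threshold} $\xi_{v,t}\in\{1,\dots,|\N_v|\}$ with
\[
\PP_\lambda(\xi_{v,t}\le k)=f_\lambda\big(k/|\N_v|\big).
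\]
Then $v\in X_t$ if and only if $|X_{t-1}\cap\N_v|\ge\xi_{v,t}$. Lowering thresholds, or enlarging the initial set, enlarges all later sets. In particular the process is stochastically increasing in $\lambda$. By the last inequality in \eqref{eq:bounds}, each threshold takes each of its values with probability at least $\Delta^{-2}$.

\begin{claim}\label{claim:power}
Let $A$ be an event that depends on finitely many thresholds and is preserved when they are lowered, and put $q(\lambda)=\PP_\lambda(A)$. For $-1\le\lambda<\lambda'\le1$,
\[
q(\lambda')\ge q(\lambda)^{\exp(-\kappa(\lambda'-\lambda))}\qquad\text{and}\qquad q'(\lambda)\ge\kappa\, q(\lambda)\log\frac1{q(\lambda)},
\]
with the convention $0\log(1/0)=0$.
\end{claim}
\begin{proof}
We have $\partial_\lambda f_\lambda=\frac12z^2(1-z)^2$. For $1/\Delta\le z\le\frac12$ this is at least $z^2/8$, while $f_\lambda\log(1/f_\lambda)\le6z^2\log\Delta$ by \eqref{eq:bounds}. For $z\ge\frac12$ it is at least $(1-z)^2/8$, while $f_\lambda\log(1/f_\lambda)\le1-f_\lambda\le3(1-z)^2$. In both cases $\partial_\lambda f_\lambda\ge\kappa f_\lambda\log(1/f_\lambda)$. Integration gives $f_\lambda(z)\le f_{\lambda'}(z)^\gamma$ for $z\ge1/\Delta$, where $\gamma=e^{\kappa(\lambda'-\lambda)}$. The first assertion now follows from Proposition~\ref{prop:power} in the appendix, and the second follows by letting $\lambda'\downarrow\lambda$.
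\end{proof}

The $0$-process describes pure conformism, since
\[
f_0(z)=\tfrac56(3z^2-2z^3)+\tfrac16(10z^3-15z^4+6z^5).
\]
In words, an agent samples three neighbors with probability $\frac56$, or five with probability $\frac16$, and follows their majority. Once the samples are fixed, the state of a site is an increasing function of the initial set. It is also \emph{self-dual}: complementing the input complements the output. These two properties of majority dynamics were used for information aggregation in \cite{MNT}.

Let $h_\lambda(v)$ be the probability that the $\lambda$-process started from $\{v\}$ eventually occupies every vertex, and let $X^v_t$ be the $0$-process started from $\{v\}$. Apart from $\Delta$, the network will enter our bounds only through
\[
\iota=\max_vh_0(v)\qquad\text{and}\qquad s_R=\max_v\PP(X_R^v\ne\emptyset).
\]
These measure the influence of a single agent in a society of conformists. Clearly $\iota\le s_R$ for all $R$.

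\begin{claim}\label{claim:seed}
\begin{enumerate}
\item[(a)] If $G$ is vertex-transitive, then $\iota\le1/N$. Moreover, for integers $2\le k\le N$ and $j\ge1$,
\[
s_{jk}\le 1/k+(1-\alpha)^j,\qquad\text{where }\alpha=\Delta^{-2\Delta k^2}.
\]
\item[(b)] For every $G$, we have $s_\Delta\le27(\Delta/d)e^{-d/25}$.
\end{enumerate}
\end{claim}
\begin{proof}
(a) Run all the processes $X^v$ with the same samples. If $w\in X_t^v$, then by self-duality $w$ is empty at time $t$ in the process started from the complement of $\{v\}$. By monotonicity, $w\notin X_t^{v'}$ for $v'\ne v$. Hence $\sum_v|X_t^v|\le N$, and transitivity gives $\EE|X_t^v|\le1$. In particular $\iota\le1/N$ and $\PP(|X^v_t|\ge k)\le1/k$.

Suppose that $0<|X_t^v|<k$. At most $\Delta k$ vertices have an occupied neighbor. By \eqref{eq:bounds}, with probability at least $\Delta^{-2\Delta k}$ every vertex that has an empty neighbor is empty at the next stage. Since $G$ is connected and $k\le N$, the occupied set then strictly shrinks. It therefore vanishes within $k$ stages with probability at least $\alpha$. So $a_t=\PP(X^v_t\ne\emptyset)$ satisfies $a_{t+k}\le a_t-\alpha(a_t-1/k)$, and the bound follows.

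(b) The bound exceeds one if $d<25$, so let $d\ge25$. Call $X$ \emph{sparse} if $z_w(X)\le1/25$ for all $w$. Singletons are sparse. Put
\[
\vol(X)=\sum_{w\in X}|\N_w|=\sum_w|\N_w|\,z_w(X).
\]
Condition on a sparse $X^v_t$. Each $w$ is next occupied with probability at most $3z_w(X^v_t)^2\le\frac3{25}z_w(X^v_t)$. Thus $\EE\vol(X^v_{t+1})\le\frac3{25}\vol(X^v_t)$, and $\bar z_w=\EE z_w(X^v_{t+1})\le3/625$. Since $25e\bar z_w<1/e$, the Chernoff bound gives
\[
\PP\big(z_w(X^v_{t+1})>\tfrac1{25}\big)\le(25e\bar z_w)^{|\N_w|/25}\le25e^2e^{-d/25}\,\bar z_w .
\]
Also $\sum_w\bar z_w\le\EE\vol(X^v_{t+1})/d$. Summing over $w$ and $t$, the probability that the process ever fails to be sparse is at most
\[
25e^2e^{-d/25}\,\frac\Delta d\sum_{t\ge1}\Big(\frac3{25}\Big)^t\le26\,\frac\Delta d\,e^{-d/25}.
\]
A nonempty set has volume at least $d$. So the probability that the process stays sparse and is nonempty at time $\Delta$ is at most $(\Delta/d)(3/25)^\Delta\le(\Delta/d)e^{-d/25}$.
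\end{proof}

\subsection{Rare mutations}

Suppose that $v$ speaks $b$, that everyone else speaks $a\ne b$, and that there are no further mutations. Let $H(a,b)$ be the probability that $b$ takes over the population, summed over $v$. Let $H_\lambda=\sum_vh_\lambda(v)$, which is positive.

\begin{claim}\label{claim:contest}
If $u(o,o)\ge u(o,a)$ and $u(o,o)>u(a,a)$, then $H(a,o)\ge H_1$ and $H(o,a)\le\iota^\kappa H_1$.
\end{claim}
\begin{proof}
Agents revise independently and the functions $f_\lambda$ are increasing. By Claim~\ref{claim:adv}(ii) and a stage-by-stage coupling, the set of speakers of $o$ dominates the $1$-process. Equivalently, the set of speakers of $a$ is dominated by the $(-1)$-process. So $H(a,o)\ge H_1$ and $H(o,a)\le H_{-1}$.

Apply Claim~\ref{claim:power} to the event that all vertices are occupied at time $T$, and let $T\to\infty$. This gives $h_1(v)\ge h_{-1}(v)^{\exp(-2\kappa)}$. Since $h_{-1}(v)\le\iota$ and $1-e^{-2\kappa}\ge\kappa$, we obtain $h_{-1}(v)\le\iota^\kappa h_1(v)$. Now sum over $v$.
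\end{proof}

\begin{theorem}\label{thm:rare}
For trial-based imitation on any connected graph, $\mu_0(\cL\setminus\cO)\le K\iota^\kappa$. On a vertex-transitive graph this is at most $KN^{-\kappa}$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:rare}, $\mu_0$ is stationary for the transition rates $H(a,b)$. The flows into and out of $\cO$ are therefore equal. By Claim~\ref{claim:contest}, the first is at least $\mu_0(\cL\setminus\cO)H_1$ and the second is at most $K\iota^\kappa H_1$. The last assertion follows from Claim~\ref{claim:seed}(a).
\end{proof}

\subsection{A fixed mutation probability}

When $N\epsilon$ is large, the process is no longer a sequence of contests between two languages. Moreover, mutation works against the optimal language at odds of $K-1$ to one everywhere in the network, whereas selection helps it only where languages meet. The next theorem shows that selection prevails nonetheless.

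\begin{theorem}\label{thm:fixed}
Consider trial-based imitation on a connected graph, in a game with a unique optimal language $o$. Let $R\ge1$ be an integer and let $s\in(0,1)$ satisfy $s_R\le s$. Put $\beta=R\Delta^{2R}$, and suppose that
\begin{equation}\label{eq:eps}
0<\epsilon\le\frac12\qquad\text{and}\qquad 16\beta\Delta^{2\beta+2}\,\epsilon\le\frac1{\kappa\log(1/s)}.
\end{equation}
Then every agent $v$ satisfies
\[
\mu_\epsilon(L_v\ne o)\le Ks^{\kappa/2}+\epsilon\Delta^R .
\]
\end{theorem}

To prove this, we add mutations to the $\lambda$-process. Let $\delta_0=\epsilon(1-1/K)$ and $0<\delta\le\delta_0$. Independently of everything else, a site is marked $+$ with probability $\delta$, is marked $-$ with probability $\epsilon/K$, and is otherwise unmarked. A site marked $+$ is occupied, a site marked $-$ is empty, and an unmarked site follows its threshold. Occupied sites will stand for agents who do not speak $o$.

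Fix an agent $v_0$ and a horizon $T>R$. Let $Y_t$ be this process, started with all vertices occupied and with marks placed \emph{only at times $1,\dots,T-R$}. Define
\[
A=\{v_0\in Y_T\},\qquad \Phi(\lambda,\delta)=\PP(A),\qquad \Lambda=\tfrac12\kappa\log(1/s).
\]
The following inequality is the heart of the proof. Its constant involves neither $N$ nor $T$.

\begin{claim}\label{claim:trade}
Under the hypotheses of Theorem~\ref{thm:fixed}, for $-1\le\lambda\le0$ and $0<\delta\le\delta_0$,
\[
\Lambda\,\delta\,\partial_\delta\Phi\le\partial_\lambda\Phi .
\]
\end{claim}
\begin{proof}
We first write both derivatives as sums over sites. Let $\tau=(w,r)$ be a site and fix all variables except $\xi_\tau$. Then $A$ takes the form $\{\xi_\tau\le k\}$ with $0\le k\le|\N_w|$. Put $J_\tau=\frac12z^2(1-z)^2$, where $z=k/|\N_w|$. This is a nonnegative random variable, and it is at least $1/(8\Delta^2)$ whenever $A$ actually depends on $\xi_\tau$. Next, for $\sigma=(v,t)$ with $1\le t\le T-R$, let $E_\sigma$ be the event that $\sigma$ is marked $+$, that $A$ holds, and that $A$ fails if this mark is erased. The product rule gives
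\begin{equation}\label{eq:russo}
\partial_\lambda\Phi=\sum_\tau\EE J_\tau,\qquad\delta\,\partial_\delta\Phi=\sum_\sigma\PP(E_\sigma).
\end{equation}

Define the window
\[
B_\sigma=\{(w,r):\dist(v,w)\le2R,\ t<r\le t+R\}.
\]
Each window has at most $\beta$ sites, and each site lies in at most $\beta$ windows. Let $Y^\sigma$ be the process obtained from $Y$ by leaving $\sigma$ unmarked and setting all thresholds in $B_\sigma$ to $1$. Split $E_\sigma$ into the event $E_\sigma'$ on which $v_0\in Y^\sigma_T$ and the event $E_\sigma''$ on which $v_0\notin Y_T^\sigma$. On $E'_\sigma$, imitation within the window could have replaced the mutation. On $E''_\sigma$ it could not.

\medskip\noindent\emph{Replaceable mutations.}
Condition on all variables except the mark at $\sigma$ and the thresholds in $B_\sigma$. The conditional probability of $E_\sigma'$ is at most $\epsilon$. Suppose that it is positive, and take a configuration in $E'_\sigma$. Erase the mark, so that $A$ fails, and then lower the thresholds in $B_\sigma$ to $1$ one at a time. At the end $A$ holds. Hence in some intermediate configuration $A$ depends on a threshold in $B_\sigma$. That configuration has conditional probability at least $\frac12\Delta^{-2\beta}$, so the conditional expectation of $\sum_{\tau\in B_\sigma}J_\tau$ is at least $\frac1{16}\Delta^{-2\beta-2}$. Averaging and summing over $\sigma$ gives
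\begin{equation}\label{eq:first}
\sum_\sigma\PP(E_\sigma')\le16\Delta^{2\beta+2}\epsilon\sum_\sigma\sum_{\tau\in B_\sigma}\EE J_\tau\le16\beta\Delta^{2\beta+2}\epsilon\;\partial_\lambda\Phi\le\frac{\partial_\lambda\Phi}{2\Lambda}.
\end{equation}

\noindent\emph{Private regions.}
For the events $E''_\sigma$ we gain no factor of $\epsilon$, so we cannot afford overlapping windows. We assign a region to each mutation instead. A \emph{step} leads from a site $(w,r)$ to an unmarked site $(w',r+1)$ with $w'\in\N_w$.

Let $\sigma=(v,t)$ be marked $+$. Let $Z^\sigma$ be the set of sites at times $t,\dots,t+R$ that would be occupied if this mark were erased and \emph{all} thresholds after time $t$ were set to $1$. Within these times, $Z^\sigma$ contains every other site marked $+$, and it is closed under steps. The \emph{private region} $D_\sigma$ consists of the sites at times $t+1,\dots,t+R$ that can be reached from $\sigma$ by steps and do not belong to $Z^\sigma$. It is contained in $B_\sigma$, and it is determined by the marks together with the thresholds up to time $t$.

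Private regions are pairwise disjoint. Indeed, let $\sigma'=(v',t')\neq\sigma$ be marked $+$, with $t'\ge t$. If $t'\ge t+R$, the two regions lie at different times. Otherwise $\sigma'\in Z^\sigma$, so every site of $D_{\sigma'}$ up to time $t+R$ belongs to $Z^\sigma$ and not to $D_\sigma$.

\medskip\noindent\emph{Irreplaceable mutations.}
Put $D_\sigma=\emptyset$ if $\sigma$ is not marked $+$. Let $\cF_\sigma$ be the information consisting of all marks, the thresholds up to time $t$, and the later thresholds outside $D_\sigma$. Given $\cF_\sigma$, the thresholds in $D_\sigma$ are independent and have their original laws. Let $I_\sigma$ be the event that $\sigma$ is marked $+$ and $v_0\notin Y_T^\sigma$. It is $\cF_\sigma$-measurable because $D_\sigma\subseteq B_\sigma$, and we have $E_\sigma''\subseteq I_\sigma\cap A$. We show that
\begin{equation}\label{eq:small}
q_\sigma:=\PP(A\mid\cF_\sigma)\le s\qquad\text{on }I_\sigma .
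\end{equation}

Let $\tilde X$ be the process that starts from $\{v\}$ at time $t$, follows the thresholds on $D_\sigma$, and keeps all other sites empty. Write $Z^\sigma_r$ for the set of vertices in $Z^\sigma$ at time $r$. Then
\[
Y_r\subseteq Z_r^\sigma\cup\tilde X_r\qquad\text{for }t\le r\le t+R.
\]
This is clear for $r=t$. For the induction step, let $w\in Y_{r+1}\setminus Z^\sigma_{r+1}$. The site $(w,r+1)$ is unmarked, and $w$ has no neighbor in $Z^\sigma_r$. Its occupied neighbors, of which there are at least $\xi_{w,r+1}\ge1$, therefore all belong to $\tilde X_r$. It follows that $(w,r+1)\in D_\sigma$ and $w\in\tilde X_{r+1}$.

Suppose now that $\tilde X_{t+R}=\emptyset$, so that $Y_{t+R}\subseteq Z^\sigma_{t+R}$. Let $w\in Y_{t+R}$. If $\dist(v,w)\le R$, then all thresholds after time $t$ that can affect $(w,t+R)$ lie in $B_\sigma$, so $Z^\sigma$ and $Y^\sigma$ agree at this site. If $\dist(v,w)>R$, then the mark at $\sigma$ cannot affect this site, and lowering thresholds keeps it occupied. In both cases $w\in Y^\sigma_{t+R}$. After time $t+R$ the two processes use the same variables, so $Y_T\subseteq Y^\sigma_T$.

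On $I_\sigma$, the event $A$ thus requires $\tilde X_{t+R}\ne\emptyset$. Given $\cF_\sigma$, the process $\tilde X$ is dominated by a $0$-process started from one vertex, because $\lambda\le0$. This proves \eqref{eq:small}.

Finally, apply Claim~\ref{claim:power}, conditionally on $\cF_\sigma$, to the thresholds in $D_\sigma$. On $I_\sigma$ it gives
\[
\EE\Big[\sum_{\tau\in D_\sigma}J_\tau\,\Big|\,\cF_\sigma\Big]\ge\kappa\,q_\sigma\log\frac1{q_\sigma}\ge2\Lambda q_\sigma .
\]
Since the private regions are disjoint in every configuration,
\begin{equation}\label{eq:second}
\sum_\sigma\PP(E_\sigma'')\le\sum_\sigma\EE[\mathbf 1_{I_\sigma}q_\sigma]\le\frac1{2\Lambda}\EE\sum_\sigma\sum_{\tau\in D_\sigma}J_\tau\le\frac{\partial_\lambda\Phi}{2\Lambda}.
\end{equation}
The claim follows from \eqref{eq:russo}, \eqref{eq:first} and \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
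Start the dynamics from $\mu_\epsilon$. If a fraction $z$ of an agent's neighbors do not speak $o$, then by Proposition~\ref{prop:game} and Claim~\ref{claim:adv}(i) she fails to speak $o$ at the next stage with probability at most $\delta_0+(1-\epsilon)f_{-1}(z)$. The set of agents not speaking $o$ is therefore dominated by the marked process with $\lambda=-1$, $\delta=\delta_0$, a full initial set, and marks at all times. At most $\Delta^R$ sites in the last $R$ stages can affect $(v_0,T)$, and each is marked with probability $\epsilon$. Hence
\[
\mu_\epsilon(L_{v_0}\ne o)\le\Phi(-1,\delta_0)+\epsilon\Delta^R .
\]
By Claim~\ref{claim:trade}, the function $\theta\mapsto\Phi(-1+\theta,\delta_0e^{-\Lambda\theta})$ is nondecreasing on $[0,1]$. So $\Phi(-1,\delta_0)\le\Phi(0,\delta_1)$, where $\delta_1=\delta_0s^{\kappa/2}$.

We have given up the selective advantage of $o$ and obtained a mutation bias in its favor. Indeed, we may assume $Ks^{\kappa/2}<1$, and then a mark is a $+$ with conditional probability
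\[
p=\frac{\delta_1}{\delta_1+\epsilon/K}\le\min\big\{\tfrac12,\,Ks^{\kappa/2}\big\}.
\]
At $\lambda=0$, realize the unmarked sites by majorities of samples, and condition on the samples and the positions of the marks. As $T\to\infty$, with probability tending to one there is a time at which every vertex is marked. In that case the indicator of $A$ is an increasing self-dual function of the independent signs of the marks. With fair signs $A$ would have probability $\frac12$. Writing $p=2^{-\gamma}$ with $\gamma\ge1$, Proposition~\ref{prop:power} shows that its actual probability is at most $2^{-\gamma}=p$. Thus $\limsup_{T\to\infty}\Phi(0,\delta_1)\le Ks^{\kappa/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_0=96\log(2K/\eta)$ and $s=\Delta^{-C_0}$, so that $Ks^{\kappa/2}=\eta/2$. Let $C_1=25(C_0+6)$. If $d\ge C_1\log\Delta$, then Claim~\ref{claim:seed}(b) gives $s_\Delta\le s$.

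A vertex-transitive graph that violates this condition has $\Delta=d<C_1\log\Delta$, so $\Delta\le\Delta_0$ for some $\Delta_0=\Delta_0(K,\eta)$. If $N\ge2\Delta_0^{C_0}+1$, then Claim~\ref{claim:seed}(a) with $k=\lceil2/s\rceil$ gives $s_R\le s$ for some $R$ that depends only on $K$, $\eta$ and $\Delta$.

Take $C=\max\{C_1,2\Delta_0^{C_0}+1\}$. Since $s_R$ is nonincreasing in $R$, in both cases $\iota\le s_R\le s$ for one $R=R(K,\eta,\Delta)$. Part (a) follows from Theorem~\ref{thm:rare}. Part (b) follows from Theorem~\ref{thm:fixed} if $\epsilon_0$ is chosen to satisfy \eqref{eq:eps} and $\epsilon_0\Delta^R\le\eta/2$.
\end{proof}

\subsection{Discussion}

The game entered the proof only through Proposition~\ref{prop:game} and Claim~\ref{claim:adv}. The results therefore hold for every finite game with $u(a,b)=u(b,a)$ whose maximum is attained on the diagonal, where part (b) requires that it be attained at a single pair. This symmetry is what makes the signaling game a potential game. In Claim~\ref{claim:adv} it says that, when the optimal language meets other languages, it does on average no worse than they do when they meet it. In this sense the explanation of efficiency proposed in \cite{FTS} extends well beyond the noiseless game.

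Some condition on the network is necessary. Ours says that no single agent has much influence, as in the criterion of Golub and Jackson \cite{GJ} for the wisdom of crowds. The star shows what goes wrong otherwise.

\begin{proposition}
There is an absolute constant $c>0$ such that, for trial-based imitation on any star and in any signaling game, $\mu_0(a)\ge c/K$ for every language $a$.
\end{proposition}
\begin{proof}
A language with local share $z$ is adopted with probability between $z^2$ and $1-(1-z)^2$. Until it converts the center, a mutant at a leaf survives each stage with probability at most $\frac34$ and converts the center with probability at most $2/N$. It thus takes over with probability at most $8/N$, and $H(a,b)\le9$.

A mutant at the center dominates the process in which a site is occupied when an independent uniform variable is at most $z^2$. Using the same variables, consider the trajectory in which the center is forced to be empty at time $1$ and occupied at all other times. Let $z_t$ be its occupied fraction. A leaf is occupied at time $1$ with probability $\frac14$, and at time $t\ge2$ with probability $q_t=1-\frac{15}{16}(\frac34)^{t-2}$. If the variable of the center at time $t+1$ is at most $z_t^2$ for every $t\ge1$, then the unforced process contains this trajectory and takes over. These events are all decreasing in the uniform variables. By the Harris inequality \cite[Section~2.2]{Grimmett} and Jensen's inequality, they all occur with probability at least
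\[
\prod_{t\ge1}(\EE z_t)^2\ge\frac1{64}\prod_{t\ge2}q_t^2=:c_0>0 .
\]
So $c_0\le H(a,b)\le9$ for all $a\ne b$. Balancing the flows at $a$ gives $9(K-1)\mu_0(a)\ge c_0(1-\mu_0(a))$, and we may take $c=c_0/9$.
\end{proof}

\section{Single-word mutations}

So far a mutation could produce any language. We now restrict it to changing one word. Plotkin and Nowak \cite{PN} observed that, by Shannon's theorem, long words allow reliable languages to exist over a noisy channel. We show that imitation finds such languages.

Let the objects be equally likely and let $g(i,j,l)=\mathbf 1\{i=l\}$. Each agent holds a \emph{lexicon} $c\in\{1,\dots,n\}^m$. She sends $c_i$ for object $i$, and she interprets a heard symbol $k$ as an object $i$ that maximizes $W_{c_ik}$, with a fixed rule for ties. Thus $u(c,c)$ is the probability that two users of $c$ understand each other. A mutation replaces one uniformly chosen entry of $c$ by a uniformly chosen symbol. Imitation is as before, and $\mu_0$ again denotes the rare-mutation limit. Let $S_M$ be the largest success probability of any code that sends $M$ equally likely messages through $W$.

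\begin{theorem}\label{thm:code}
For these dynamics on any connected graph, and for every integer $M\ge1$,
\[
\sum_c\mu_0(c)\,u(c,c)\ge\frac{S_M-n\iota^\kappa}{1+m/M}.
\]
In particular, let $W$ consist of $\ell$ uses of a fixed discrete memoryless channel, let $m=\lceil e^{r\ell}\rceil$ with $r>0$ below its capacity in nats, and let $G$ be regular with $d\ge\ell^2$. Then the long-run probability of understanding tends to one as $\ell\to\infty$.
\end{theorem}
\begin{proof}
For a set or list $c$ of symbols, let $F(c)=\sum_k\max_{j\in c}W_{jk}$. As noted by Barman and Fawzi \cite[Proposition~2.1]{BF}, the function $F$ is increasing and submodular, and $MS_M$ is its maximum over sets of at most $M$ symbols. For a lexicon, $u(c,c)=F(c)/m$.

Since $Q_c$ is a best hearing strategy for $P_c$, we have $u(c,c')\le\frac12\big(u(c,c)+u(c',c')\big)$. Hence Claim~\ref{claim:contest} applies to any two lexicons with different values of $F$, with the better one in the role of $o$. Let $c^{ij}$ be $c$ with entry $i$ replaced by $j$. By Proposition~\ref{prop:rare}, the mean drift of $F$ under $\mu_0$ is zero:
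\[
\sum_c\mu_0(c)\sum_{i,\;j\ne c_i}H(c,c^{ij})\big(F(c^{ij})-F(c)\big)=0 .
\]
One replacement changes $F$ by at most $1$. Claim~\ref{claim:contest} therefore gives
\begin{equation}\label{eq:drift}
\sum_c\mu_0(c)\sum_{i,j}\big(F(c^{ij})-F(c)\big)^+\le mn\,\iota^\kappa .
\end{equation}

We bound the inner sum from below by the exchange argument of \cite{NWF}. Adding an optimal set of at most $M$ symbols to $c$ raises $F$ by at least $MS_M-F(c)$. By submodularity, some single symbol $j$ raises it by at least $S_M-F(c)/M$, and this gain can only grow if an entry of $c$ is deleted first. The losses from deleting each of the $m$ entries sum to at most $F(c)$, because for each $k$ at most one deletion lowers the maximum. Hence
\[
\sum_i\big(F(c^{ij})-F(c)\big)\ge mS_M-(1+m/M)F(c).
\]
Substituting in \eqref{eq:drift} and dividing by $m$ proves the first assertion.

For the second, take $M=\lceil e^{r'\ell}\rceil$ with $r'$ strictly between $r$ and the capacity. Then $m/M\to0$, and $S_M\to1$ by the channel coding theorem \cite{Shannon}. We have $\log n=O(\ell)$, while Claim~\ref{claim:seed}(b) gives
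\[
\kappa\log(1/\iota)\ge\frac{d/25-\log27}{48\log d}.
\]
So $n\iota^\kappa\to0$.
\end{proof}

Thus a population of only $\ell^2$ agents comes to share a reliable lexicon with exponentially many words. This holds even for channels on which uniformly random words, which are all that mutation supplies, do not achieve capacity.

\section{Concluding Remarks}

We have shown that trial-based imitation selects optimal languages in every common-interest signaling game, on large vertex-transitive networks and on networks of sufficiently high minimum degree. When the optimal language is unique, the conclusion holds at a mutation probability that need not shrink as a population of given maximum degree grows.

Three questions remain open. First, the fixed-rate result does not cover games with several optimal languages. The game of \cite{FTS} is such a game. It is covered by Theorem~\ref{thm:main}(a), and almost all of its perturbations, however small, are covered by part (b) with a common $\epsilon_0$. Second, our $\epsilon_0$ is very small and deteriorates with $\Delta$, and we do not know whether any dependence on $\Delta$ is necessary. Third, all of our results concern stationary distributions. We give no bound on the time needed to reach them, which we expect to depend strongly on the geometry of the network.

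\begin{appendices}
\section{Rare Mutations and Monotone Events}

The first proposition is the small-mutation reduction of Fudenberg and Imhof \cite{FI}, in the form that we need.

\begin{proposition}\label{prop:rare}
Suppose that under trial-based imitation a mutation takes $a$ to $b$ with probability $\nu(a,b)$, where $\nu$ is irreducible. For $0<\epsilon<1$ the stationary distribution is unique. As $\epsilon\to0$, it converges to the distribution on homogeneous states that is stationary for the transition rates $\nu(a,b)H(a,b)$.
\end{proposition}
\begin{proof}
Without mutation, an agent adopts each language spoken in her neighborhood with positive probability. Since $G$ is connected, any language that is present can take over. So $H(a,b)>0$, the homogeneous states are absorbing, and all other states are transient. For $0<\epsilon<1$ the homogeneous states communicate and can be reached from every state, which gives uniqueness.

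The hitting distributions and mean hitting times of the set of homogeneous states are continuous at $\epsilon=0$. A homogeneous state is left with probability $O(\epsilon)$, so the other states have stationary mass $O(\epsilon)$. Two simultaneous mutations have probability $O(\epsilon^2)$. The chain observed only at homogeneous states therefore moves from $a$ to $b\ne a$ with probability $\epsilon\,\nu(a,b)H(a,b)+o(\epsilon)$. Dividing its balance equations by $\epsilon$ shows that every limit point of $\mu_\epsilon$ is stationary for the stated rates. These rates are irreducible, so there is only one limit point.
\end{proof}

The second proposition is a classical inequality of reliability theory. See \cite[Section~2.5]{Grimmett} for binary variables.

\begin{proposition}\label{prop:power}
Let $\xi_1,\dots,\xi_r$ take finitely many integer values and be independent under both $\PP$ and $\PP'$. Suppose that $\gamma\ge1$ and that $\PP(\xi_i\le k)\le\PP'(\xi_i\le k)^\gamma$ for all $i$ and $k$. Then $\PP(A)\le\PP'(A)^\gamma$ for every event $A$ that is preserved when the $\xi_i$ are lowered.
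\end{proposition}
\begin{proof}
We show that $(\EE\varphi^\gamma)^{1/\gamma}\le\EE'\varphi$ for every nonnegative nonincreasing function $\varphi$. For $r=1$, write $\varphi=\sum_ka_k\mathbf 1\{\xi_1\le k\}$ with $a_k\ge0$ and use Minkowski's inequality. For $r>1$, apply the induction hypothesis with $\xi_1$ fixed, and then apply the case $r=1$ to $\EE'[\varphi\mid\xi_1]$.
\end{proof}
\end{appendices}

\end{document}
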